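# The Repeated Mediated Newsvendor Problem with Correlated Suppliers and Retailers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated mediated newsvendor problem, a platform posts one price per round, sees whether a supplier accepts and how much a retailer orders, and aims to maximize the gain from trade. Bolić, Cesari, Colomboni, and Paravalos obtain $\widetilde O(T^{2/3})$ regret when the supplier's cost is independent of the retailer's utility, and show that unrestricted dependence forces linear regret. We replace independence with a much weaker condition: the dependence between the cost and the *rank* of the retailer's order does not change with the price. When retailers' demand curves are strictly ordered, this permits an arbitrary and unknown dependence. If the condition holds up to an error $\eta$, we prove that the minimax regret is $\Theta\big((T\log T)^{2/3}+\eta T\big)$, logarithm included. Our algorithm needs only the horizon, and on independent instances its regret drops automatically to the optimal $O(T^{2/3})$.

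## 1 Introduction

The repeated mediated newsvendor problem (RMNP) of Bolić et al. [2025] extends repeated bilateral trade to divisible goods. Their main result (Theorem 3.3) is a $\widetilde O(T^{2/3})$ regret bound under four assumptions, one of which is that the two sides of the market are independent. We show that divisibility makes most of that assumption unnecessary.

### 1.1 Motivations

Costs and utilities often respond to the same hidden shock. A heat wave raises both the cost of electricity and the demand for it. A storm makes driving more costly and rides more desirable. Independence excludes such markets.

Bolić et al. [2025, Theorem 5.1] prove that independence cannot simply be deleted. In their hard instances, however, all retailers who buy order the same quantity. When quantities vary, a large order signals a retailer who would also order a lot at other prices.

The textbook newsvendor is an example. A retailer resells at price 1 to a market with demand $ZY$, where $Z\in(0,1]$ is a privately known market size and $Y$ is independent noise with a continuous, strictly increasing cdf $G$ on $[0,1]$. The order at price $p$ is $ZG^{-1}(1-p)$. Our results allow any dependence between the cost and $Z$, with both $G$ and the joint law unknown.

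### 1.2 Formal setting

A supplier has a cost $C\in[0,1]$, and a retailer has an upper semi-continuous utility $U\colon[0,1]\to[0,1]$. At price $p$, the retailer orders $Q(p)\in\operatorname{argmax}_{q\in[0,1]}(U(q)-pq)$, for a net utility $U^*(p)$. The tie-breaking rule is part of the instance, and we take the process $Q$ to be jointly measurable.

**Online learning protocol.** For $t=1,\dots,T$:

1. A pair with private $(C_t,U_t)$ arrives, and the mediator posts $P_t\in[0,1]$.
2. The mediator observes $\mathbb I\{C_t\le P_t\}$ and $Q_t(P_t)$.
3. If $C_t\le P_t$, then $Q_t(P_t)$ units are traded at unit price $P_t$.

The gain from trade is $g(p):=\big((p-C)Q(p)+U^*(p)\big)\mathbb I\{C\le p\}$. Write $f(p):=\mathbb E[g(p)]$, $f^\star:=\sup_p f(p)$, $F(p):=\mathbb P[C\le p]$, and $D(p):=\mathbb E[Q(p)]$. For i.i.d. arrivals, the regret against the best fixed price is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\big(f^\star-f(P_t)\big)\Big].$$

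Let $G_p$ be the cdf of $Q(p)$, and $q_p(\theta):=\inf\{z:G_p(z)\ge\theta\}$ its quantile function. With $\xi$ an independent uniform variable, the retailer's *rank* at price $p$ is
$$\Theta(p):=(1-\xi)\,G_p\big(Q(p)-\big)+\xi\, G_p\big(Q(p)\big).$$
It is uniform on $(0,1)$, and $Q(p)=q_p(\Theta(p))$ almost surely [Rüschendorf, 2009].

**Assumption 1.1.** The pairs $(C_t,U_t)$ are independent copies of $(C,U)$.

**Assumption 1.2** ($\eta$-rank similarity)**.** There is a measurable $\kappa\colon[0,1]\times(0,1)\to[0,1]$, non-decreasing in its first argument, such that for all $0\le c\le p\le1$,
$$\big|\mathbb P[C\le c\mid\Theta(p)=\theta]-\kappa(c,\theta)\big|\le\eta\quad\text{for a.e. $\theta$ with }q_p(\theta)>0 .$$

**Assumption 1.3.** For some $m\ge1$ and all $x<y$, $\min\{F(y)-F(x),\,D(x)-D(y)\}\le m(y-x)$.

**Assumption 1.4.** $\mathbb E[U^*(1)]=0$.

Assumptions 1.1 and 1.4 are those of Bolić et al. [2025]. Assumption 1.2 replaces their independence assumption. Every instance satisfies it with $\eta=1/2$, while independent instances and the example above satisfy it with $\eta=0$. Assumption 1.3 relaxes their requirement that $F$ be $m$-Lipschitz: costs may have atoms if the mean demand is Lipschitz.

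We write $r_T:=(T\ln T)^{2/3}$ and use $\lesssim$ to hide absolute constants.

### 1.3 Overview of our results

1. Assumption 1.2 holds with $\eta=0$ under arbitrary dependence when demand curves are strictly ordered (Proposition 2.1).
2. One algorithm, given only $T$, has regret $O(m\,r_T+\eta T)$ under Assumptions 1.1–1.4, and $O(mT^{2/3})$ on independent instances (Theorem 3.2). The proof of Bolić et al. [2025] gives $O(mT^{2/3}+T^{2/3}\sqrt{\ln T})$, on independent instances only.
3. Every algorithm has worst-case regret $\Omega(r_T)$ even when $\eta=0$ (Theorem 4.1). Rank-similar dependence therefore costs exactly a factor of order $\ln^{2/3}T$.
4. The term $\eta T$ is also unavoidable (Theorem 5.1).

We leave the mechanism unchanged, so it remains incentive compatible, individually rational, and budget balanced in every round [Bolić et al., 2025, Theorem 2.1].

### 1.4 Techniques and challenges

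**Unobserved cross-price moments.** The reward depends on $\mathbb E[\mathbb I\{C\le x\}Q(y)]$ for $x<y$, but a single price only reveals the case $x=y$. Independence factorizes this moment. Rank similarity makes it an inner product of two functions of the rank, one observable at $x$ and the other at $y$.

**Ranks are nonlinear in the data.** Estimating ranks requires posting the same price repeatedly, and $k$ repetitions can leave a bias of order $k^{-1/2}$. A plain grid then spends $\varepsilon^{-3}$ rounds to reach accuracy $\varepsilon$, which leads to a $T^{3/4}$ bound. We instead combine many short batches with a few long ones in a multilevel estimator.

**The exact logarithm.** The retailer's surplus uses order $\ln T$ levels, so a union bound over prices would be too costly. We avoid it with a bounded-variation argument. For the supplier's surplus, monotonicity lets us use only order $\ln\ln T$ levels. The lower bound hides a signal at order $\ln T$ scales simultaneously.

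### 1.5 Related work

The closest work is Bolić et al. [2025], whose model and envelope identity we use. The design of an exploration phase followed by a bandit phase comes from Cesa-Bianchi et al. [2024a], who obtain the $T^{2/3}$ rate for independent bilateral trade. On independent instances our algorithm essentially follows their scheme. Our lower bounds borrow their device of making informative prices costly. Independence remains standard in recent work on single-price mechanisms [Bachoc et al., 2026].

Known positive results for correlated bilateral trade give the mediator more power. With two prices, the rate is $\widetilde\Theta(T^{3/4})$ under smoothness [Cesa-Bianchi et al., 2024b] or global budget balance [Bernasconi et al., 2024, Chen et al., 2026]. If one trader's valuation is revealed, it is $\widetilde\Theta(T^{2/3})$; see Jin [2026, Table 3]. Our mediator posts one price and sees a single point of an unknown demand curve.

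Rank similarity is an identification idea from econometrics [Chernozhukov and Hansen, 2005], and Hausman and Newey [2016] study welfare analysis through quantile demand. Multilevel Monte Carlo is due to Heinrich [1998] and Giles [2008]; our sub-batch coupling is the one used by Bujok et al. [2015]. Lower bounds for related adaptive estimation problems appear in Wang et al. [2022] and in [arXiv:2612.50848]. We also use the MOSS bonus [Audibert and Bubeck, 2009], a doubly exponential schedule as in Cesa-Bianchi et al. [2013], and Levin's work-investment strategy [Goldreich, 2014].

## 2 Rank similarity and the gain from trade

In this section, we give sufficient conditions for Assumption 1.2 and express the reward through observable quantities.

**Proposition 2.1.** *Assumption 1.2 holds with $\eta=0$ in each of these cases.*

*(i) $C$ and $U$ are independent.*

*(ii) $Q(p)=d(p,Z_p)$ for real random variables $Z_p$, the law of $(C,Z_p)$ does not depend on $p$, and each $d(p,\cdot)$ is non-decreasing, and strictly increasing where it is positive.*

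*Proof sketch (full proof in Appendix A).* In case (ii), the rank of a positive order equals the rank of $Z_p$. □

Taking $Z_p\equiv Z$ gives strictly ordered demand curves with any joint law of $(C,Z)$. Letting $Z_p$ vary with $p$ also allows curves that cross.

For functions on $(0,1)$, let $\langle w,v\rangle:=\int_0^1wv$ and $\|w\|_*:=\sup_{r\in[0,1]}\big|\int_r^1w\big|$. Let $\mathcal M$ be the set of non-decreasing $[0,1]$-valued functions. Writing $v=\int_0^1\mathbb I\{v>z\}\,\mathrm dz$ shows that
$$|\langle w,v\rangle|\le\|w\|_*\qquad\text{for all }v\in\mathcal M. \tag{1}$$

Define the acceptance profile, the trade profile, and its idealized version by
$$a_p(\theta):=\mathbb P[C\le p\mid\Theta(p)=\theta],\qquad h_p:=a_p\mathbb I\{q_p>0\},\qquad h_p^\circ:=\kappa(p,\cdot)\mathbb I\{q_p>0\}.$$
Assumption 1.2 gives $\|h_p-h_p^\circ\|_\infty\le\eta$. Set
$$\Psi_p:=\int_0^ph^\circ_x\,\mathrm dx,\qquad\Phi_p:=\int_p^1q_y\,\mathrm dy,\qquad\psi(p):=\int_0^pF,\qquad\varphi(p):=\int_p^1D.$$
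Finally, $\Delta(p):=\|a_p-F(p)\|_*$ measures the dependence visible at price $p$, and $\bar\Delta:=\int_0^1\Delta$.

**Lemma 2.2.** *Under Assumptions 1.2 and 1.4, for every $p$,*
$$\big|f(p)-\langle\Psi_p,q_p\rangle-\langle h_p^\circ,\Phi_p\rangle\big|\le\eta, \tag{2}$$
$$\big|f(p)-\psi(p)D(p)-F(p)\varphi(p)\big|\le\Delta(p)+\bar\Delta+2\eta. \tag{3}$$
*If Assumption 1.3 also holds, then $f^\star\le\max_{0\le j\le K}f(j/K)+m/K$ for every $K\in\mathbb N$.*

*Proof sketch (full proof in Appendix A).* The envelope identity writes $f$ as an integral of the moments $\mathbb E[\mathbb I\{C\le x\}Q(y)]$ with $x\le y$. Each is within $\eta$ of $\langle h_x^\circ,q_y\rangle$. Rounding a price down loses at most an increment of $F$, and rounding it up loses at most a decrement of $D$. □

## 3 A no-regret algorithm without independence

In this section, we introduce three building blocks, assemble our algorithms, and state the main theorem. All procedures stop when the horizon is reached.

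**Batches.** A *batch* of size $k$ posts one price $k$ times. Sort its observations by increasing order quantity, breaking ties with independent uniform variables. On the $i$-th of $k$ equal subintervals of $(0,1)$, let $\hat q$ equal the $i$-th quantity and $\hat a$ the acceptance bit observed with it. Put $\hat h:=\hat a\,\mathbb I\{\hat q>0\}$ and $\hat\Delta:=\|\hat a-\int_0^1\hat a\|_*$.

**Corrections.** Fix powers of two $1=k_0<k_1<\dots<k_L$. A level-$\ell$ batch has size $k_\ell$. For $\ell\ge1$, split it chronologically into sub-batches of size $k_{\ell-1}$, and let $\nabla\hat h$ be its $\hat h$ minus the average of the sub-batches' $\hat h$. For $\ell=0$, let $\nabla\hat h:=\hat h$. Define $\nabla\hat q$ in the same way.

**The routine** $\mathrm{Bandit}(K,\sigma)$**.** The arms are $p_j:=j/K$ for $j=0,\dots,K$, and a given rule turns a batch at $p_j$ into a score $\hat\mu_j$. Let $\tau:=T/(K+1)$ and $b(k):=2\sqrt{\max\{0,\ln(\tau/k)\}/k}$. First play a batch of size 1 at each arm. Then repeatedly choose $j$ maximizing $\hat\mu_j+\sigma b(k)$, where $\hat\mu_j$ and $k$ are the score and size of that arm's latest batch, and play a new batch of size $2k$ there.

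> **Algorithm 1** (input: $T$)
>
> 1. Let $n_1$ and $n_2$ be the least powers of two with $n_1\ge T^{2/3}$ and $n_2\ge T^{2/3}\ln^{-1/3}T$.
> 2. *Supplier pass.* Let $N_\ell:=2^{\lfloor2^{-\ell}\log_2n_1\rfloor}$ and $k_\ell:=n_1/N_\ell$, for $\ell$ from $0$ to the first index $L_1$ with $N_{L_1}=1$. For each $\ell$ and $i=1,\dots,N_\ell$, play a level-$\ell$ batch at price $i/N_\ell$. Set
> $$\hat\Psi_p:=\sum_{\ell=0}^{L_1}\frac1{N_\ell}\sum_{i=1}^{N_\ell}\mathbb I\{i/N_\ell\le p\}\,\nabla\hat h_{\ell,i}.$$
> 3. *Retailer pass.* Now let $k_\ell:=2^\ell$ and $N_\ell:=n_2/k_\ell$, for $0\le\ell\le L_2:=\log_2n_2$. For each $\ell$ and $i=1,\dots,N_\ell$, play a level-$\ell$ batch at an independent uniform price $y_{\ell,i}$. Set
> $$\hat\Phi_p:=\sum_{\ell=0}^{L_2}\frac1{N_\ell}\sum_{i=1}^{N_\ell}\mathbb I\{y_{\ell,i}>p\}\,\nabla\hat q_{\ell,i}.$$
> 4. Run $\mathrm{Bandit}\big(\lceil(T/\ln^2T)^{1/3}\rceil,\;L_1+2L_2+2\big)$ with scores $\hat\mu_j:=\langle\hat\Psi_{p_j},\hat q\rangle+\langle\hat h,\hat\Phi_{p_j}\rangle$.

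**Proposition 3.1.** *Under Assumptions 1.1–1.4, Algorithm 1 has regret $R_T\lesssim m\,r_T+\eta T$.*

*Proof sketch (full proof in Appendix B).* The expected corrections telescope, so the bias is essentially that of the largest batch. The two passes last $O(r_T)$ rounds and yield surrogate rewards with expected uniform error $O(r_T/T+\eta)$. The bandit routine optimizes these surrogates at cost $O(\sqrt{KT}\ln T)$. □

Our final algorithm starts as if the two sides were independent, and switches when the data contradict this. Let $\omega(k):=\sqrt{2\ln(6T^2)/k}$.

> **Algorithm 2** (input: $T$)
>
> Let $n=4^S$ be the least power of four with $n\ge T^{2/3}$.
>
> 1. For $\ell=0,\dots,S$, play $3^\ell$ batches of size $4^{-\ell}n$ at independent uniform prices.
> 2. Post $n$ independent uniform prices $x_i$, observing acceptance bits $X_i$ and orders $Q_i$. Set $\hat\psi(p):=\frac1n\sum_i\mathbb I\{x_i\le p\}X_i$ and $\hat\varphi(p):=\frac1n\sum_i\mathbb I\{x_i>p\}Q_i$.
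> 3. Run $\mathrm{Bandit}(\lceil T^{1/3}\rceil,4)$ with scores $\hat\mu_j:=\hat\psi(p_j)\int_0^1\hat q+\hat\varphi(p_j)\int_0^1\hat a+\hat\Delta$.
>
> *Alarm.* As soon as a batch of size $k$ in Line 1 or 3 has $\hat\Delta>2\omega(k)$, start Algorithm 1 afresh with input $T$ and follow it for the remaining rounds.

**Theorem 3.2.** *Under Assumptions 1.1–1.4, for every $T\ge2$, Algorithm 2 satisfies*
$$R_T\lesssim m\,(T\ln T)^{2/3}+\eta T .$$
*If $C$ and $U$ are independent, it satisfies $R_T\lesssim m\,T^{2/3}$.*

*Proof sketch (full proof in Appendix B).*

**Step 1. Before the alarm.** By (3), the regret is $O(mT^{2/3}+\eta T)$ plus terms involving $\Delta$.

**Step 2. Undetected dependence.** A batch of size $k$ that raises no alarm certifies $\Delta\le4\omega(k)$ at its price. Hence the terms involving $\Delta$ total $O(T^{2/3}\sqrt{\ln T})$.

**Step 3. After the alarm.** Proposition 3.1 applies. Under independence, $\Delta\equiv0$ and an alarm has probability at most $1/T$. □

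## 4 Optimality of Algorithm 2

On independent instances, Theorem 3.2 matches the $\Omega(T^{2/3})$ bound of Bolić et al. [2025, Theorem 4.1], closing the logarithmic gap they left open. In this section, we show that on the larger class the logarithm is necessary.

**Theorem 4.1.** *For all sufficiently large $T$ and every algorithm, some instance satisfying Assumptions 1.1–1.4 with $m=4$ and $\eta=0$ has $R_T\gtrsim(T\ln T)^{2/3}$.*

*Proof sketch (full proof in Appendix C).* The better of two prices is determined by the demand at higher, costly prices. We encode that demand with $L\asymp\ln T$ digits and shift each digit's distribution so that it moves the reward by order $\alpha$. The effects on the reward add up to order $L\alpha$, while the Fisher information about $\alpha$ stays $O(1)$ per costly round. Thus $n$ costly rounds leave an error of order $L/\sqrt n$, and $n+TL/\sqrt n\gtrsim(TL)^{2/3}$. □

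## 5 Necessity of the term $\eta T$

In this section, we show that Theorem 3.2 also degrades optimally as rank similarity fails.

**Theorem 5.1.** *For every $\eta\in[0,1/2]$, every $T$, and every algorithm, some instance satisfying Assumptions 1.1–1.4 with $m=4$ has $R_T\ge\eta T/32$.*

*Proof sketch (full proof in Appendix D).* Opposite correlations of order $\eta$ can be hidden among retailers who place identical orders. □

Theorems 3.2, 4.1, and 5.1 together determine the minimax rate.

**Corollary 5.2.** *For fixed $m\ge4$, the minimax regret under Assumptions 1.1–1.4 is $\Theta\big((T\ln T)^{2/3}+\eta T\big)$, uniformly in $\eta\in[0,1/2]$.*

## 6 Conclusions, limitations, and future directions

Order quantities let a single-price mediator learn in correlated markets, at a cost of exactly order $\ln^{2/3}T$ relative to independent ones. This gain relies on divisibility, since ranks cannot distinguish between buyers of a single unit. We have not optimized the dependence on $m$. It remains open which smoothness conditions on $\kappa$ remove the logarithm, and whether ranks can be exploited when the retailer population drifts.

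## A Missing details for Section 2

**Proof of Proposition 2.1.** In case (i), $\Theta(p)$ is a function of $(U,\xi)$, so $\kappa(c,\theta)=F(c)$ works.

In case (ii), let $\tilde\Theta_p$ be the rank of $Z_p$, built with the same $\xi$. The law of $(C,\tilde\Theta_p)$ does not depend on $p$. Let $\kappa(\cdot,\theta)$ be a regular conditional cdf of $C$ given $\tilde\Theta_p=\theta$.

If $d(p,z)>0$, then $d(p,z')-d(p,z)$ has the sign of $z'-z$ for every $z'$. Hence $\Theta(p)=\tilde\Theta_p$ on $\{Q(p)>0\}$. On $\{Q(p)=0\}$, both ranks are at most $G_p(0)$. Therefore $\{\Theta(p)\in A\}=\{\tilde\Theta_p\in A\}$ for every Borel set $A\subseteq(G_p(0),1)=\{q_p>0\}$, which proves the claim. □

**Proof of Lemma 2.2.** Since $U^*(1)\ge U(0)\ge0$, Assumption 1.4 gives $U^*(1)=0$ almost surely. By Fact E.1,
$$g(p)=\mathbb I\{C\le p\}\Big((p-C)Q(p)+\int_p^1Q\Big)\in[0,1]. \tag{4}$$
With $H(x,y):=\mathbb E[\mathbb I\{C\le x\}Q(y)]$, Fubini's theorem yields
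$$f(p)=\int_0^pH(x,p)\,\mathrm dx+\int_p^1H(p,y)\,\mathrm dy. \tag{5}$$

Let $x\le y$. Conditioning on $\Theta(y)$ and using Assumption 1.2 shows that $H(x,y)$ is within $\eta$ of $\langle\kappa(x,\cdot),q_y\rangle$. As $Q$ is non-increasing, $q_y\le q_x$, so $q_y$ vanishes wherever $q_x$ does. That inner product therefore equals $\langle h_x^\circ,q_y\rangle$, and (5) gives (2).

Next, $\langle h_x^\circ,q_y\rangle$ is within $\eta$ of $\langle h_x,q_y\rangle=\langle a_x,q_y\rangle$. By (1), the latter is within $\Delta(x)$ of $F(x)D(y)$. Now (5) gives (3).

Finally, let $x\le p\le y$ with $x,y$ adjacent grid points. If $C\le x$, then (4) and monotonicity give $g(x)-g(p)\ge(x-C)(Q(x)-Q(p))\ge0$. Thus $f(p)\le f(x)+F(y)-F(x)$. If $C\le p$, then $g(p)-g(y)\le(y-C)(Q(p)-Q(y))\le Q(x)-Q(y)$. Thus $f(p)\le f(y)+D(x)-D(y)$. Assumption 1.3 completes the proof. □

## B Missing details for Section 3

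Since $R_T\le T$, we may assume that $T$ exceeds a large absolute constant. For a batch at price $p$, let
$$\mathcal E:=\max\big\{\|\hat q-q_p\|_1,\ \|\hat a-a_p\|_*,\ \|\hat h-h_p\|_*\big\}.$$
We identify the tie-breaking variables with the variables $\xi$, so that a batch is sorted by its i.i.d. uniform ranks $\Theta_1,\dots,\Theta_k$.

**Lemma B.1.** *A batch of size $k$ at price $p$ has the following properties.*

*(a) $\mathbb P[\mathcal E>x]\le6e^{-kx^2/2}$ for all $x>0$. In particular, $\mathbb E[\mathcal E^2]\le12/k$.*

*(b) For each $v\in\mathcal M$ there is a $[0,1]$-valued function $\mathcal B_kv$, depending only on $k$ and $v$, such that $\mathbb E\langle\hat h,v\rangle=\langle h_p,\mathcal B_kv\rangle$ and $\|\mathcal B_kv-v\|_1\le7/\sqrt k$.*

*(c) Changing one observation changes $\hat h$ by at most $1/k$ in $\|\cdot\|_*$.*

*Proof.* (a) Let $\hat S(r):=\frac1k\sum_i\mathbb I\{\Theta_i>r\}$ and $e_0:=\sup_r|\hat S(r)-(1-r)|$. The $L^1$ distance between two quantile functions equals that between their cdfs. Since $Q_i\le z$ if and only if $\Theta_i\le G_p(z)$, we get $\|\hat q-q_p\|_1\le e_0$.

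Consider any i.i.d. pairs $(X_i,\Theta_i)$ with $X_i\in\{0,1\}$ and $\mathbb E[X_i\mid\Theta_i]=w(\Theta_i)$. Let $\hat w$ be the step function of the bits sorted by rank. Then
$$\int_{1-\hat S(r)}^1\hat w=\frac1k\sum_i\mathbb I\{X_i\Theta_i>r\}.$$
The right side is an empirical survival function with mean $\int_r^1w$; call its uniform error $e_w$. It follows that $\|\hat w-w\|_*\le e_0+e_w$. This covers both $w=a_p$ and $w=h_p$. Applying Fact E.2 to $e_0$, $e_{a_p}$, and $e_{h_p}$ at level $x/2$ proves (a).

(b) Given $(X_i,\Theta_i)$, the number of smaller ranks is $\mathrm{Bin}(k-1,\Theta_i)$. Hence $\mathbb E\langle\hat w,v\rangle=\langle w,\mathcal B_kv\rangle$, where
$$\mathcal B_kv(\theta):=\mathbb E\Big[k\int_{J/k}^{(J+1)/k}v\Big],\qquad J\sim\mathrm{Bin}(k-1,\theta).$$
By (1) and the proof of (a), $|\langle w,\mathcal B_kv-v\rangle|\le\mathbb E\|\hat w-w\|_*\le\sqrt{12/k}$ for every $[0,1]$-valued $w$. Take $w$ to be the indicator of $\{\mathcal B_kv>v\}$, then of its complement, and add.

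(c) The $j$ highest-ranked observations always consist of the $j-1$ highest among the unchanged ones, plus one more. So $\int_{1-j/k}^1\hat h$ changes by at most $1/k$. Between such endpoints, $r\mapsto\int_r^1\hat h$ is affine. □

The next lemma is a standard type of maximal inequality.

**Lemma B.2.** *Let $Z_1,\dots,Z_N$ be independent bounded random vectors indexed by $j=0,\dots,K$. Put $Z_i(-1):=0$ and $V_i:=\sum_{j=0}^K|Z_i(j)-Z_i(j-1)|$. Then*
$$\mathbb E\max_j\Big|\sum_i\big(Z_i(j)-\mathbb EZ_i(j)\big)\Big|\le4\Big(\sum_i\mathbb EV_i^2\Big)^{1/2}.$$

*Proof.* Let $\gamma_i$ be independent standard Gaussians. By symmetrization, the left side is at most
$$\sqrt{2\pi}\,\mathbb E\max_j\Big|\sum_i\gamma_iZ_i(j)\Big|\le2\sqrt{2\pi}\,\mathbb E\max_{j\ge-1}\sum_i\gamma_iZ_i(j).$$
Condition on the $Z_i$, and set $t_j:=\sum_iV_i\sum_{l=0}^j|Z_i(l)-Z_i(l-1)|$. Then $\sum_i(Z_i(j)-Z_i(j'))^2\le|t_j-t_{j'}|$. By Fact E.4, the conditional expected maximum is at most that of a Brownian motion on $[0,t_K]$, namely $\sqrt{2t_K/\pi}$. Since $t_K=\sum_iV_i^2$, Jensen's inequality concludes. □

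**Lemma B.3.** *Suppose there are numbers $\mu_j\in[-\sigma,\sigma]$ such that every batch at $p_j$ satisfies $|\hat\mu_j-\mu_j|\le\sigma\mathcal E$. Let $\mu^\star:=\max_j\mu_j$. Over at most $T$ rounds, the arms $J_t$ played by $\mathrm{Bandit}(K,\sigma)$, with $1\le K<T$, satisfy $\mathbb E\sum_t(\mu^\star-\mu_{J_t})\lesssim\sigma\sqrt{KT}$.*

*Proof.* Rescale so that $\sigma=1$. Generate in advance a batch for each arm $j$ and each size $k\in\{1,2,4,\dots\}$, with error $\mathcal E_{j,k}$. Sums over $k$ range over these sizes. Integrating Lemma B.1(a) gives
$$\mathbb E(\mathcal E_{j,k}-y)^+\le8k^{-1/2}e^{-ky^2/2}\qquad(y\ge0). \tag{6}$$
For an optimal arm $j^\star$, let $Y:=\sup_k(\mathcal E_{j^\star,k}-b(k))^+$. By (6),
$$\mathbb EY\lesssim\sum_kk^{-1/2}\min\{1,(k/\tau)^2\}\lesssim\tau^{-1/2}.$$

The index of $j^\star$ is always at least $\mu^\star-Y$. So if arm $j$ starts a batch of size $2k$, then
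$$\mu^\star-\mu_j\le Y+\tau^{-1/2}+b(k)+(\mathcal E_{j,k}-\tau^{-1/2})^+.$$
Summing over rounds, the total is at most
$$2(K+1)+T(Y+\tau^{-1/2})+\sum_j\sum_k2k\Big(b(k)+(\mathcal E_{j,k}-\tau^{-1/2})^+\Big).$$
Both $\sum_kk\,b(k)$ and $\sum_k\sqrt k\,e^{-k/(2\tau)}$ are $O(\sqrt\tau)$. By (6), the expectation is $O(K+T/\sqrt\tau+K\sqrt\tau)=O(\sqrt{KT})$. □

**Proof of Proposition 3.1.** We use one observation twice. For fixed $\theta$, the function $\kappa(\cdot,\theta)$ is non-decreasing and $x\mapsto q_x(\theta)$ is non-increasing. Hence, for any initial interval $I$ of $[0,1]$, the map $x\mapsto\mathbb I\{x\in I\}h_x^\circ(\theta)$ is first non-decreasing and then zero. Consequently,
$$x\mapsto\mathbb I\{x\in I\}\langle h_x^\circ,v\rangle\ \text{ has total variation at most }2\|v\|_1, \tag{7}$$
even if we count an initial jump from the value $0$.

*Step 1: the supplier pass.* Fix $p$. Put $v_0:=\mathcal B_{k_0}q_p$ and $v_\ell:=\mathcal B_{k_\ell}q_p-\mathcal B_{k_{\ell-1}}q_p$ for $\ell\ge1$. Lemma B.1(b) gives $\|v_\ell\|_1\le14k_{\ell-1}^{-1/2}$, so $\sum_\ell\|v_\ell\|_1\lesssim1$. It also gives
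$$\mathbb E\langle\hat\Psi_p,q_p\rangle=\sum_\ell\frac1{N_\ell}\sum_i\mathbb I\{i/N_\ell\le p\}\langle h_{i/N_\ell},v_\ell\rangle.$$

Replacing $h$ by $h^\circ$ changes this by $O(\eta)$. The level-$\ell$ term then becomes a Riemann sum for $\langle\Psi_p,v_\ell\rangle$, with error at most $2\|v_\ell\|_1/N_\ell$ by (7). For $\ell=0$ this is at most $2/n_1$. For $\ell\ge1$, our schedule ensures $N_{\ell-1}\le2N_\ell^2$, so the error is at most
$$\frac{28}{N_\ell}\sqrt{\frac{N_{\ell-1}}{n_1}}\lesssim n_1^{-1/2}.$$
The $v_\ell$ sum to $\mathcal B_{n_1}q_p$, which is within $7n_1^{-1/2}$ of $q_p$ in $L^1$. Therefore
$$\big|\mathbb E\langle\hat\Psi_p-\Psi_p,q_p\rangle\big|\lesssim\eta+(L_1+1)n_1^{-1/2}.$$

By Lemma B.1(c), changing one observation changes its batch's $\nabla\hat h$ by at most $2/k_\ell$ in $\|\cdot\|_*$. By (1), it changes $\langle\hat\Psi_p,q_p\rangle$ by at most $2/n_1$. There are $(L_1+1)n_1$ independent observations, and $L_1+1\lesssim\ln\ln T\lesssim\ln^{1/3}T$. Fact E.3 now gives
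$$\mathbb E\max_j\big|\langle\hat\Psi_{p_j}-\Psi_{p_j},q_{p_j}\rangle\big|\lesssim\eta+\sqrt{\frac{(L_1+1)\ln T}{n_1}}\lesssim\eta+\frac{r_T}T. \tag{8}$$

*Step 2: the retailer pass.* A batch and its sub-batches estimate the same quantile function, so Lemma B.1(a) gives $\mathbb E\|\nabla\hat q_{\ell,i}\|_1^2\lesssim2^{-\ell}$. In particular,
$$\mathbb E\max_j\big|\langle h_{p_j}-h^\circ_{p_j},\hat\Phi_{p_j}\rangle\big|\le\eta\sum_{\ell,i}\frac{\mathbb E\|\nabla\hat q_{\ell,i}\|_1}{N_\ell}\lesssim\eta.$$

Write $\langle h^\circ_{p_j},\hat\Phi_{p_j}\rangle=\sum_{\ell,i}Z_{\ell,i}(j)$, where
$$Z_{\ell,i}(j):=N_\ell^{-1}\,\mathbb I\{p_j<y_{\ell,i}\}\langle h_{p_j}^\circ,\nabla\hat q_{\ell,i}\rangle.$$
The expectations telescope to $\int_{p_j}^1\mathbb E\langle h_{p_j}^\circ,\hat q_y\rangle\,\mathrm dy$, where $\hat q_y$ comes from a batch of size $n_2$ at price $y$. This is within $\sqrt{12/n_2}$ of $\langle h_{p_j}^\circ,\Phi_{p_j}\rangle$.

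The vectors $Z_{\ell,i}$ are independent, and (7) bounds their variations by $V_{\ell,i}\le2\|\nabla\hat q_{\ell,i}\|_1/N_\ell$. Thus $\sum_{\ell,i}\mathbb EV_{\ell,i}^2\lesssim(L_2+1)/n_2$, and Lemma B.2 yields
$$\mathbb E\max_j\big|\langle h_{p_j},\hat\Phi_{p_j}\rangle-\langle h_{p_j}^\circ,\Phi_{p_j}\rangle\big|\lesssim\eta+\sqrt{\frac{L_2+1}{n_2}}\lesssim\eta+\frac{r_T}T. \tag{9}$$

*Step 3: the bandit phase.* Let $\mu_j:=\langle\hat\Psi_{p_j},q_{p_j}\rangle+\langle h_{p_j},\hat\Phi_{p_j}\rangle$. By (2), (8), and (9),
$$\mathbb E\max_j|\mu_j-f(p_j)|\lesssim\eta+r_T/T.$$
We have $\|\hat\Psi_p\|_\infty\le L_1+1$, and $\hat\Phi_p$ is a signed sum of $2L_2+1$ members of $\mathcal M$. By (1), Lemma B.3 applies conditionally on the two passes, with $\sigma=L_1+2L_2+2\lesssim\ln T$. The passes last $(L_1+1)n_1+(L_2+1)n_2\lesssim r_T$ rounds. Using the last claim of Lemma 2.2,
$$R_T\lesssim r_T+\frac{mT}K+T\Big(\eta+\frac{r_T}T\Big)+\sqrt{KT}\,\ln T\lesssim m\,r_T+\eta T.\qquad\square$$

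**Proof of Theorem 3.2.** Every batch at a price $p$ satisfies $|\hat\Delta-\Delta(p)|\le2\mathcal E$. Let $\mathcal G$ be the event that every completed batch in Lines 1 and 3 has $\mathcal E\le\omega(k)$, where $k$ is its size. There are at most $T$ such batches. Applying Lemma B.1(a) conditionally on the history at the start of each gives $\mathbb P[\mathcal G^c]\le1/T$. On $\mathcal G$,
$$\text{a batch of size $k$ at $p$ that raises no alarm implies }\Delta(p)\le4\omega(k). \tag{10}$$

*Step 1: before the alarm.* Lines 1 and 2 last at most $5n\lesssim T^{2/3}$ rounds. For the analysis, define all estimates on the run that ignores alarms, which agrees with the true run up to the first alarm. By Lemma B.2,
$$e:=\max_j\big(|\hat\psi(p_j)-\psi(p_j)|+|\hat\varphi(p_j)-\varphi(p_j)|\big)\quad\text{satisfies}\quad\mathbb Ee\lesssim n^{-1/2}.$$

Let $\mu_j:=\hat\psi(p_j)D(p_j)+\hat\varphi(p_j)F(p_j)+\Delta(p_j)$. These values satisfy the hypothesis of Lemma B.3 with $\sigma=4$. By Lemma 2.2,
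$$f^\star-f(p_j)\le\frac mK+(\mu^\star-\mu_j)+2e+4\eta+2\Delta(p_j)+2\bar\Delta. \tag{11}$$
The first four terms are non-negative. Over the rounds of Line 3, they contribute $O(mT^{2/3}+\eta T)$ in expectation.

*Step 2: undetected dependence.* The last two terms of (11) contribute $O(1)$ in expectation on $\mathcal G^c$, so we work on $\mathcal G$.

Let $T_j$ be the number of rounds of Line 3 spent at $p_j$ in the true run. If $T_j\ge2$, that arm's last batch was preceded by one of size $k\ge T_j/4$ that raised no alarm. By (10), $T_j\Delta(p_j)\lesssim\sqrt{T_j\ln T}$, and this is trivial for $T_j\le1$. Hence
$$\sum_jT_j\Delta(p_j)\lesssim\sqrt{KT\ln T}\lesssim r_T.$$

For $\bar\Delta$, let $\zeta_\ell:=4\omega(4^{-\ell}n)=2^\ell\zeta_0$, and let $\lambda_\ell$ be the Lebesgue measure of $\{\Delta>\zeta_\ell\}$. Since $\zeta_S\ge1\ge\Delta$, we have $\bar\Delta\le\zeta_0+\sum_{\ell<S}\zeta_\ell\lambda_\ell$.

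Let $\mathcal H$ be the event that $\mathcal G$ holds and Line 1 raises no alarm. On $\mathcal H$, by (10), all $3^\ell$ prices of level $\ell$ avoid $\{\Delta>\zeta_\ell\}$. Thus $\lambda_\ell\mathbb P[\mathcal H]\le\lambda_\ell(1-\lambda_\ell)^{3^\ell}\le3^{-\ell}$, and
$$T\bar\Delta\,\mathbb P[\mathcal H]\le T\zeta_0\Big(1+\sum_{\ell\ge0}(2/3)^\ell\Big)\lesssim T^{2/3}\sqrt{\ln T}\lesssim r_T.$$

*Step 3: after the alarm.* The alarm time is a stopping time, so later arrivals are fresh i.i.d. pairs. Since $f^\star-f\ge0$, Proposition 3.1 also bounds the regret of the truncated run of Algorithm 1. This proves the first claim.

Under independence, we may take $\eta=0$, and $\Delta\equiv0$. The terms of Step 2 vanish. No alarm occurs on $\mathcal G$, so the rounds after an alarm cost at most $T\,\mathbb P[\mathcal G^c]\le1$. Step 1 then gives the second claim. □

## C Missing details for Section 4

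We first build a family of instances used in both lower bounds. Fix $\beta\in[0,1/2]$ and a measurable $w\colon[0,1]\to[0,1]$. Fix also a non-increasing, left-continuous step function $s$ that equals $1$ on $[0,\frac14]$, equals $\frac12$ on $(\frac14,\frac12]$, and takes values in $[\frac18,\frac14]$ on $(\frac12,1]$.

For $V$ uniform on $[0,1]$, let
$$Q(p):=\mathbb I\{V\le s(p)\}\Big(1-\frac{\beta V}{s(p)}\Big),\qquad U(q):=\int_0^1\min\{q,Q(y)\}\,\mathrm dy.$$
Given $V$, the cost is uniform on $[\frac14,\frac12]$ with probability $w(V)$, and uniform on $[0,\frac14]$ otherwise.

Let $f_0$ be the expected reward for the same $w$ and $s$ with $\beta=0$, and let $f_0^\star:=\sup f_0$. Put $W(v):=\int_0^vw$ and
$$\Gamma:=\frac18\int_0^{1/2}w+\int_{1/2}^1W(s(y))\,\mathrm dy-\frac18\int_{1/2}^1(1-w). \tag{12}$$

**Lemma C.1.** *These instances satisfy Assumption 1.3 with $m=4$ and Assumption 1.4. For $\beta>0$, they satisfy Assumption 1.2 with $\eta=0$. Moreover, $|f-f_0|\le\beta$, and $f_0^\star-f_0(p)$ is at least $\Gamma$ for $p\le\frac14$, at least $-\Gamma$ for $p>\frac14$, and at least $\frac1{32}$ for $p>\frac12$.*

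*Proof.* The function $Q$ is non-increasing, and
$$U(q)-pq=\int_0^p\big(\min\{q,Q\}-q\big)+\int_p^1\min\{q,Q\}\le\int_p^1Q,$$
with equality at $q=Q(p)$. So $Q(p)$ is an optimal order (the largest one for $p>0$, the smallest for $p=0$), and $U^*(1)=0$. The cost has density at most 4. For $\beta>0$, Proposition 2.1(ii) applies with $Z_p=-V$. Formula (4) gives $|f-f_0|\le\beta$.

With $B:=\max\{p:V\le s(p)\}$, we have $f_0(p)=\mathbb E[(B-C)\mathbb I\{C\le p\le B\}]$. Every trade at a price $p\le\frac14$ also occurs at $\frac14$, and every trade at a price $p>\frac14$ also occurs at $\frac12$. A price above $\frac12$ loses all trades with $V\in(\frac14,\frac12]$, which are worth at least $\frac14\cdot\frac18$.

It remains to check that $f_0(\frac12)-f_0(\frac14)=\Gamma$. Moving from $\frac14$ to $\frac12$ gains the trades with $C>\frac14$ and $V\le\frac12$. Writing $B-C=(\frac12-C)+\int_{1/2}^1\mathbb I\{V\le s(y)\}\,\mathrm dy$ gives the first two terms of (12). The move loses the trades with $C\le\frac14$ and $V>\frac12$, where $B=\frac14$. This gives the third term. □

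**The priors.** Fix integers $M,L\ge1$, and let $\delta_\ell:=4^{-\ell}/(8M)$. Split $(\frac12,1]$ into $M$ equal left-open cells. On the $i$-th cell, let $s$ equal
$$s_i:=\frac14-\frac{i-1/2}{8M}+\sum_{\ell=1}^L\delta_\ell\chi_{i,\ell},\qquad\chi_{i,\ell}\in\{-1,0,1\}.$$
Since $\sum_\ell\delta_\ell\le1/(24M)$, these values lie in $[\frac18,\frac14]$ and decrease by at least $1/(24M)$ from one cell to the next.

For $|\alpha|\le\delta_L/4$, let $\mathbb P_\alpha$ make the digits independent and symmetric, with
$$\mathbb P_\alpha\big[|\chi_{i,\ell}|=1\big]=\pi_\ell:=\tfrac12+\alpha/\delta_\ell\in\big[\tfrac14,\tfrac34\big].$$

**Lemma C.2.** *There is a function $w$, depending only on $M$ and $L$, such that $\mathbb E_\alpha\Gamma=L\alpha/64$ and $\operatorname{Var}_\alpha\Gamma\le M^{-3}$.*

*Proof.* On the finite set of possible values of the $s_i$, define $\gamma(s_i):=\sum_\ell\delta_\ell|\chi_{i,\ell}|$. Take two digit strings for the same cell that first differ at position $\ell$. Their values differ by at least $\delta_\ell/3$, while $\gamma$ differs by at most $4\delta_\ell/3$. Values from different cells differ by at least $1/(24M)$, while $\gamma$ differs by at most that amount. So $\gamma$ is well defined and 4-Lipschitz. Extend it to $[0,\frac12]$ by linear interpolation, and as a constant beyond the extreme points.

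On $[0,\frac12]$, set $w:=\frac18+\frac{\gamma'}{32}\in[0,\frac14]$. Then
$$\Gamma=\text{const}+\frac1{2M}\sum_{i=1}^M\Big(\frac{s_i}8+\frac{\gamma(s_i)}{32}\Big).$$
The mean of $s_i$ does not depend on $\alpha$, and $\mathbb E_\alpha\gamma(s_i)=\mathbb E_0\gamma(s_i)+L\alpha$. Hence $\mathbb E_\alpha\Gamma=\mathbb E_0\Gamma+L\alpha/64$.

The first two terms of (12) sum to a number in $[0,\frac3{64}]$. A constant value of $w$ on $(\frac12,1]$ can make the subtracted term any number in $[0,\frac1{16}]$, so we choose it to make $\mathbb E_0\Gamma=0$. Finally, the $M$ summands are independent and each ranges over an interval of length at most $1/M$, which bounds the variance. □

**Lemma C.3.** *Consider a strategy that adaptively makes at most $n$ queries, where querying cell $i$ returns a fresh $\mathrm{Bernoulli}(s_i)$ bit. The laws of its transcript under $\mathbb P_{\alpha}$ and $\mathbb P_{-\alpha}$ are within $c_0|\alpha|\sqrt n$ in total variation, for an absolute constant $c_0$.*

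*Proof.* By conditioning on its random seed, we may assume the strategy is deterministic. The transcript $\mathsf T$ then takes finitely many values. By Cauchy–Schwarz, $\sum_{\mathsf T}|\partial_\alpha\mathbb P_\alpha[\mathsf T]|$ is at most the square root of the Fisher information. It therefore suffices to show that this information is $O(n)$ for every admissible $\alpha$.

*Step 1: decomposing the score.* The score is $\partial_\alpha\ln\mathbb P_\alpha[\mathsf T]=\sum_iZ_i$, where
$$Z_i:=\mathbb E_\alpha\bigg[\sum_{\ell=1}^L\frac{|\chi_{i,\ell}|-\pi_\ell}{\delta_\ell\pi_\ell(1-\pi_\ell)}\,\bigg|\,\mathsf T\bigg].$$
The likelihood factorizes over cells, so the posterior does too. As queries are revealed, each $Z_i$ is therefore the terminal value of a martingale that starts at 0 and moves only when cell $i$ is queried. These martingales are orthogonal, and the Fisher information equals $\sum_i\mathbb E_\alpha Z_i^2$.

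*Step 2: one digit.* Suppose cell $i$ received $k$ queries, of which $y$ returned 1. Put $A_i:=\sqrt{k+(y-ks_i)^2}$. Let $\pi'_\ell$ be the probability of $|\chi_{i,\ell}|=1$ given $\mathsf T$ and all other digits. We claim that
$$|\pi_\ell'-\pi_\ell|\lesssim\min\{1,\delta_\ell^2A_i^2\}. \tag{13}$$

Write $\delta:=\delta_\ell$. We may assume $\delta A_i\le1$. Let $x:=s_i-\delta\chi_{i,\ell}$ and $\Lambda(z):=y\ln z+(k-y)\ln(1-z)$. The posterior odds equal the prior odds times
$$\rho:=\frac{e^{\Lambda(x+\delta)}+e^{\Lambda(x-\delta)}}{2e^{\Lambda(x)}}.$$
On $[\frac18,\frac14]$ we have $-64k\le\Lambda''\le0$, so Taylor's theorem gives
$$-32k\delta^2\le\ln\rho\le\ln\cosh\big(\delta\Lambda'(x)\big)\le\tfrac12\delta^2\Lambda'(x)^2.$$
Moreover, $k\delta\le A_i^2\delta\le A_i$, so
$$|\Lambda'(x)|\le10|y-kx|\le10\big(|y-ks_i|+k\delta\big)\le20A_i.$$
Thus $|\ln\rho|\le232\,\delta^2A_i^2$. A probability is a $\frac14$-Lipschitz function of its log-odds, which proves (13).

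*Step 3: summing over scales.* The $\delta_\ell$ are geometric, so $\sum_\ell\min\{\delta_\ell^{-1},\delta_\ell A_i^2\}\lesssim A_i$, with no factor of $L$. By (13) and the tower property, $|Z_i|\lesssim\mathbb E_\alpha[A_i\mid\mathsf T]$, so $\mathbb E_\alpha Z_i^2\lesssim\mathbb E_\alpha A_i^2$.

Given the digits, $y-ks_i$ is the terminal value of a martingale whose increments have conditional variance at most $\frac14$ at queries of cell $i$, and zero otherwise. Hence $\mathbb E_\alpha A_i^2\le\frac54\mathbb E_\alpha k$. Summing over cells gives $\sum_i\mathbb E_\alpha Z_i^2\lesssim n$. □

**Proof of Theorem 4.1.** Take $w$ from Lemma C.2, and set
$$\beta:=\frac1T,\quad M:=\lceil T^{1/4}\rceil,\quad L:=\Big\lfloor\frac{\log_4T}{24}\Big\rfloor,\quad n:=\lceil(TL)^{2/3}\rceil,\quad\alpha:=\frac1{4c_0\sqrt n},\quad\varepsilon:=\frac{L\alpha}{128}.$$
Since $\delta_L\gtrsim T^{-7/24}$ and $\alpha\lesssim T^{-1/3}$, we have $\alpha\le\delta_L/4$ for large $T$. Also, $\mathbb E_{\pm\alpha}\Gamma=\pm2\varepsilon$ and $M^{-3}\varepsilon^{-2}\lesssim T^{-1/12}$. By Chebyshev's inequality, for large $T$, both $\mathbb P_\alpha[\Gamma<\varepsilon]$ and $\mathbb P_{-\alpha}[\Gamma>-\varepsilon]$ are at most $\frac18$.

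At prices $p\le\frac12$, the law of the feedback does not depend on the digits. At a price in cell $i$, the supplier always accepts. The order is distributed as $Y(1-\beta V')$, with $Y\sim\mathrm{Bernoulli}(s_i)$ and $V'$ an independent uniform variable. So the interaction can be simulated from independent randomness and one query for each round with $P_t>\frac12$.

Let $\mathcal A$ be the event that at most $n$ prices exceed $\frac12$ and at least $T/2$ prices are at most $\frac14$. This event is determined by the simulation stopped before its $(n+1)$-th query. Lemma C.3 gives $|\mathbb P_\alpha[\mathcal A]-\mathbb P_{-\alpha}[\mathcal A]|\le\frac14$, and so
$$\mathbb P_\alpha\big[\mathcal A\cap\{\Gamma\ge\varepsilon\}\big]+\mathbb P_{-\alpha}\big[\mathcal A^c\cap\{\Gamma\le-\varepsilon\}\big]\ge\tfrac12.$$

On either event, Lemma C.1 shows that $\sum_t(f_0^\star-f_0(P_t))\ge\min\{n/32,\varepsilon T/2\}$. Passing from $f_0$ to $f$ costs at most $2\beta T=2$. Averaging over the two priors, some instance has
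$$R_T\ge\tfrac14\min\{n/32,\ \varepsilon T/2\}-2\gtrsim(TL)^{2/3}\gtrsim(T\ln T)^{2/3}.\qquad\square$$

## D Missing details for Section 5

**Proof of Theorem 5.1.** In the family of Appendix C, take $\beta=0$ and $s=\frac14$ on $(\frac12,1]$. Let $w_\pm$ equal $\frac14\pm\frac\eta2$ on $[0,\frac14]$, $\frac14\mp\frac\eta2$ on $(\frac14,\frac12]$, and $\frac14$ on $(\frac12,1]$.

In both instances, $\mathbb P[C\le c\mid V]$ is within $\eta/2$ of $F(c)$. Since $\Theta(p)$ is a function of $(V,\xi)$, Assumption 1.2 holds with $\kappa(c,\theta)=F(c)$. Formula (12) gives $\Gamma=\pm\eta/16$.

The two instances generate the same feedback law at every price. For $p\le\frac12$, the order depends on $V$ only through $\mathbb I\{V\le\frac12\}$, and $w_\pm$ averages to $\frac14$ on both halves of $[0,1]$. For $p>\frac12$, the supplier always accepts, and the law of the order does not depend on $w$.

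Hence the expected number $N$ of prices at most $\frac14$ is the same in both instances. By Lemma C.1, their regrets are at least $\eta N/16$ and $\eta(T-N)/16$, respectively. One of these is at least $\eta T/32$. □

## E Other results

We use the following published results.

**Fact E.1** [Bolić et al., 2025, Lemmas 3.1 and 3.2]**.** For every upper semi-continuous $U\colon[0,1]\to[0,1]$ and every tie-breaking rule, $Q$ is non-increasing and $U^*(x)-U^*(y)=\int_x^yQ$ for $0\le x<y\le1$.

**Fact E.2** (Dvoretzky–Kiefer–Wolfowitz; Massart, 1990)**.** The empirical cdf $\hat G$ of $k$ independent draws from any cdf $G$ satisfies $\mathbb P[\sup|\hat G-G|>x]\le2e^{-2kx^2}$ for all $x>0$.

**Fact E.3** (Bounded differences; Boucheron et al., 2013, Sections 2.5 and 6.1)**.** Let $Y_0,\dots,Y_K$ be functions of finitely many independent variables. If changing the $i$-th variable changes each $Y_j$ by at most $c_i$, then $\mathbb E\max_j|Y_j-\mathbb EY_j|\le\big(\tfrac12\ln(2K+2)\sum_ic_i^2\big)^{1/2}$.

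**Fact E.4** (Sudakov–Fernique; Vershynin, 2018, Section 7.2)**.** If centered Gaussian vectors $X,Y$ satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max_jX_j\le\mathbb E\max_jY_j$.
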